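# I Share If I Think You Will: Coverage Processes and Diminishing Returns under Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold models of sharing and adoption are games with several equilibria. The theory of coverage processes and diminishing returns describes the least one, which myopic play reaches. We develop this theory for the risk-dominant equilibrium, meaning the one selected by a global game. In a potential game, this is the maximizer of the potential.

Suppose that thresholds are independent, benefits are monotone and submodular, and each threshold distribution is concave on the range of the benefit. We prove that, on every network, the expectation of any monotone submodular welfare function is submodular in the seed set. If signal errors are independent, expected welfare is also at least the average of its values in the least and greatest equilibria. This bound is tight.

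For uniform thresholds and coverage benefits, we find the exact law of the selected equilibrium. It is reachability in the usual random graph, except that edges receive random lengths and cycles of positive length activate themselves. This case includes the P2P demand model when payments cover stand-alone costs. It also gives the exact law of the ground state of the random-field Ising ferromagnet on any finite graph, provided that the fields are uniform on symmetric intervals wide enough to dominate the couplings.

## 1 Introduction

A peer in a file-sharing system pays for sharing with upload bandwidth, and pays less when nearby peers share as well. Salek, Shayandeh and Kempe [18] formalize this in their *demand model*. They show that the resulting cascade is a *coverage process*: the final set of sharers has the law of a reachable set in a random graph. They deduce that expected welfare has diminishing returns in the payments. For general submodular threshold models, the corresponding statement about seed sets is the theorem of Mossel and Roch [13].

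These results assume that a peer waits until sharing is profitable against those who already share. Play therefore stops at the least equilibrium. The standard selection arguments of game theory point elsewhere. Slight uncertainty about payoffs leads rational players to the risk-dominant equilibrium [3, 6], and in potential games occasional mistakes lead to the same place [2].

The difference is visible with two peers. Suppose that each gains 1 from sharing if the other shares, and pays an independent cost $\theta_u$, uniform on $[0,1]$. Under myopic play, nobody shares. In the risk-dominant equilibrium, both share exactly when $\theta_1+\theta_2<1$.

The example also shows why the known proofs do not carry over. They expose thresholds through finitely many comparisons, so each outcome corresponds to a finite union of boxes. A triangle is not such a union. In larger potential games, the selected equilibrium solves a global optimization problem, such as a minimum cut.

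We show that the theory nevertheless extends. After defining the models (in Section 2), we prove three results (in Section 3).

1. **Diminishing returns.** The Mossel–Roch theorem holds for the risk-dominant equilibrium, when benefits are submodular and threshold distributions are concave on the range of the benefits. No potential is needed. The same proof covers the least and greatest equilibria.
2. **Coverage.** For uniform thresholds and coverage benefits, the selected equilibrium is a coverage process with an always-active root. The random graph is that of the myopic process. Selection only decides which cycles start on their own.
3. **Half of the gap.** Under the assumptions of the first result, and with independent signal errors, risk dominance recovers at least half of the expected welfare difference between the least and greatest equilibria.

All three rest on an invariance principle. The law of the selected set depends only on the probability that each peer accepts each single situation. It does not depend on how a peer's responses to different situations are coupled. In Section 4, we use the second result to solve two random optimization problems exactly.

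### 1.1 Related Work

*Threshold models.* Kempe, Kleinberg and Tardos [9] proved submodularity for the cascade and linear threshold models through random graphs. Mossel and Roch [13] proved it for all submodular threshold models. Salek et al. [18] characterized the activation functions that arise from random in-neighborhoods by the alternation of their discrete derivatives. Chen et al. [5] conjectured that alternation up to any fixed order passes from local to global, and Chen [4] recently proved this. All of these results concern the least equilibrium. The exploration in our Section 3.3 is a forward search that finds at most one incoming edge per node, like the searches in [4].

*Equilibrium selection.* Global games are due to Carlsson and van Damme [3]; see [12] for a survey. Frankel, Morris and Pauzner [6] proved limit uniqueness for supermodular games and related the limit to potentials. Our description of the limit by witnesses is a version of the attainability criterion of Basteck, Daniëls and Heinemann [1]. Targeted subsidies in global games are studied in [17] and, on networks, in [10], for known payoff parameters. Pęski [15] studies average behavior under random utilities in large networks with small individual influences. We know of no earlier submodularity theorem or random graph representation for the selected equilibrium.

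*Volumes.* The Jacobian computation in Lemma 9 is of Kac–Rice type, and a similar one is used for cyclic causal models [11]. The probability of the empty solution in Theorem 12 is a normalized volume of a Minkowski sum of simplices. Such volumes were computed by Postnikov [16]. Our random edge lengths play the role of the random liftings of Huber and Sturmfels [8].

## 2 Models and Preliminaries

### 2.1 Sharing Games and the Demand Model

Let $V$ be a set of $n\ge2$ peers. Peer $u$ has a nondecreasing *benefit* $b_u(T)$, which depends only on $T\setminus\{u\}$, and a *threshold* $\theta_u$. When the set $T$ shares, $u$ obtains $b_u(T)-\theta_u$ by sharing and $0$ otherwise.

The thresholds are independent and have densities. We write $H_u$ for the distribution function of $\theta_u$. The peers know the thresholds, and the administrator knows only their distributions. The administrator chooses a *seed set* $S$ of peers who always share.

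An *equilibrium* is a set $T\supseteq S$ such that each $u\notin S$ lies in $T$ exactly when $\theta_u<b_u(T)$. There is a least equilibrium $\phi^-(S)$, obtained by repeatedly adding peers to $S$. There is also a greatest equilibrium $\phi^+(S)$, obtained by repeatedly removing peers from $V$.

**Definition 1.** The game is *locally submodular* if each $b_u$ is submodular and each $H_u$ is concave on $[b_u(\emptyset),b_u(V)]$.

It is a *coverage game* if each $\theta_u$ is uniform on $[0,1]$ and there are random sets $R_u\subseteq (V\setminus\{u\})\cup\{*\}$ with
$$b_u(T)=\Pr[R_u\cap(T\cup\{*\})\ne\emptyset].$$
Here $*$ is an extra root, which is always active.

Coverage games are locally submodular. The linear threshold model is the case $|R_u|\le1$.

Applying the same increasing affine map to $b_u$ and $\theta_u$ changes neither the equilibria nor the selected set defined below. We speak of a *potential game* if, after such rescalings, there is a set function $\Phi$ with $b_u(T)=\Phi(T\cup\{u\})-\Phi(T\setminus\{u\})$ for all $u$ and $T$.

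In the demand model [18], peer $v$ has demand $d_v$ and connection qualities $p_{vu}\ge0$. A sharing peer $u$ with unit cost $c_u$ incurs the cost
$$L_u(T)=c_u\sum_{v:\,p_{vu}>0}\frac{d_v\,p_{vu}}{\sum_{w\in T\cup\{u\}}p_{vw}}.$$
Its utility is $\lambda_u\pi_u-L_u(T)$, where $\pi_u$ is its payment and the $\lambda_u$ are independent and uniform on $[0,1]$. Let $C_u=L_u(\emptyset)$ be the stand-alone cost, which we take to be positive. We assume $\pi_u\ge C_u$, as is implied by the payment requirement of [18].

This is a coverage game with $b_u=1-L_u/\pi_u$ and $\theta_u=1-\lambda_u$. To see this, let $R_u=\{*\}$ with probability $1-C_u/\pi_u$. Otherwise, choose a peer $v$ with $p_{vu}>0$, with probability proportional to $d_v$. Start independent exponential clocks of rates $p_{vw}$, and let $R_u$ consist of the peers whose clocks ring before that of $u$. Given $v$, this set misses $T$ with probability $p_{vu}/\sum_{w\in T\cup\{u\}}p_{vw}$, as required.

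### 2.2 Equilibrium Selection

We describe all the selections in one way. Each peer has a position $x_u$, which measures its eagerness to share. Peer $u$ expects $w$ to share when $x_w-x_u+\xi^u_w>0$. The random vector of *lags* $\xi^u\in\mathbb R^{V\setminus\{u\}}$ may have any law whose coordinates have no atoms.

On the compact space $Y_u=[-\infty,\infty]^{V\setminus\{u\}}$, define the expected benefit
$$F_u(y)=\mathbb E\, b_u(\{w: y_w+\xi^u_w>0\}).$$
This function is continuous and nondecreasing. For a vector $x$ indexed by $V$ and a real $t$, we regard $x-t$ as a point of $Y_u$ by dropping coordinate $u$.

**Definition 2.** The *support* of $x\in[-\infty,\infty)^V$ is the set of its finite coordinates. The vector $x$ is a *witness* if $F_u(x-x_u)>\theta_u$ for every non-seed $u$ in its support. The *selected set* $\phi(S)$ is the union of the supports of all witnesses.

The lags are *Bayesian* if $\xi^u$ has the law of $(\eta_w-\eta_u)_{w\ne u}$, for a noise vector $\eta\in\mathbb R^V$ with a density.

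Bayesian lags come from the usual global game [12]. Add a term $s_u=s+\sigma\eta_u$ to the utility of sharing, where $s$ is a common shock with a flat prior and $u$ observes only $s_u$. Suppose that each $u$ shares when $s_u>-\kappa_u$, with $\kappa_u=\infty$ for seeds. Indifference at the cutoffs means that
$$\kappa_u=F_u\big((\kappa-\kappa_u)/\sigma\big)-\theta_u\qquad(u\notin S).\tag{1}$$

**Proposition 3.**

(a) For any lags, $\phi(S)$ is an equilibrium. It equals $\phi^-(S)$ if all lags are negative, and $\phi^+(S)$ if all lags are positive.

(b) For Bayesian lags, (1) has a unique solution. For almost every $\theta$, there is an $\varepsilon>0$ such that, for all small $\sigma$, we have $\kappa_u\ge\varepsilon$ on $\phi(S)$ and $\kappa_u\le-\varepsilon$ elsewhere. Thus, at $s=0$, the set of sharers converges in probability to $\phi(S)$ as $\sigma\to0$.

(c) In a potential game with Bayesian lags, $\phi(S)$ is almost surely the unique maximizer of $\Phi(T)-\sum_{u\in T}\theta_u$ over $T\supseteq S$.

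Parts (b) and (c) are essentially known [1, 6]. The appendix gives a complete proof. For Bayesian lags we call $\phi(S)$ *risk-dominant*. Without a potential, it may depend on the law of $\eta$.

## 3 Theoretical Analysis of the Model

Throughout, the *welfare function* $W:2^V\to\mathbb R$ is monotone and submodular. Our main results are the following.

**Theorem 4 (Diminishing returns).** In a locally submodular game with any lags, $\mathbb E\,W(\phi(S))$ is a monotone submodular function of $S$.

**Theorem 5 (Coverage).** Consider a coverage game with any lags. Draw all the sets $R_u$ and all the vectors $\xi^u$ independently. Form the digraph with an edge $w\to u$ for each $w\in R_u$. Give this edge the length $\xi^u_w$ if $w\neq *$.

For every $S$, the set $\phi(S)$ has the same law as the set of peers reachable from $S$, from $*$, or from a cycle of positive length.

**Theorem 6 (Half of the gap).** Consider a locally submodular game with Bayesian lags, where the coordinates of $\eta$ are independent. Conditioned on $\phi^-(S)$ and $\phi^+(S)$, each peer of $\phi^+(S)\setminus\phi^-(S)$ lies in $\phi(S)$ with probability at least $1/2$. Consequently,
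$$\mathbb E\,W(\phi(S))\ \ge\ \tfrac12\,\mathbb E\,W(\phi^-(S))+\tfrac12\,\mathbb E\,W(\phi^+(S)).$$
Equality holds for $W(T)=|T|$ in every linear threshold model.

**Remark.** With negative lags, Theorem 4 gives the theorem of Mossel and Roch. With Bayesian lags, Theorem 5 has every peer draw its *own independent copy* of $\eta$. A shared copy would give every cycle length zero.

We first prove the invariance principle (in Section 3.1). We then derive Theorems 5, 4 and 6, in that order.

### 3.1 An Invariance Principle

A *rule* for $u$ is an open, upward closed set $U_u\subseteq Y_u$. Given rules $U=(U_u)$, define witnesses as in Definition 2, using the condition $x-x_u\in U_u$. Let $\operatorname{Sel}(U,S)$ be the union of their supports. It contains $S$ and is monotone in both arguments. The set $\phi(S)$ arises from the rules $U_u=\{y:F_u(y)>\theta_u\}$.

For a random rule, we assume that the event $y\in U_u$ is jointly measurable in $y$ and the randomness. Its *profile* is
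$$G_u(y)=\Pr[y\notin U_u].$$

**Theorem 7 (Invariance).** For independent random rules and any $S$, the law of $\operatorname{Sel}(U,S)$ is determined by the profiles.

We need two lemmas. For $A\subseteq V$, let $y^A$ be $y$ with the coordinates in $A$ raised to $+\infty$, and write $y^w=y^{\{w\}}$.

**Lemma 8.** Fix rules $U$, and let $Z=\operatorname{Sel}(U,S)$.

(a) Some witness has support $Z$.

(b) Let $A\subseteq Z$ and $x\in[-\infty,\infty)^V$. If $(x-x_u)^A\in U_u$ for every $u$ in the support of $x$, then this support lies in $Z$.

*Proof.* Adding a constant to a witness gives a witness. So does taking the coordinatewise maximum of two witnesses, because rules are upward closed. This proves (a).

For (b), let $z$ be a witness with support $Z$, and put $x'=\max(z+t,x)$ for large $t$. For $u\in Z$, we have $x'-x'_u\ge z-z_u$. For any other $u$ in the support of $x'$, the point $x'-x'_u$ tends to $(x-x_u)^Z\in U_u$ as $t\to\infty$. Since rules are open, $x'$ is a witness for large $t$. ∎

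**Lemma 9.** Let $\Gamma_u:\mathbb R^V\to\mathbb R$, for $u\in V$, be independent random functions. Suppose that all are $\gamma$-Lipschitz in the maximum norm, for a fixed $\gamma<1$. Let the variables $\zeta_u$ be independent of these functions and of each other, with a continuous, compactly supported density $\rho$.

Then the law of the unique solution of $z=\Gamma(z)+\zeta$ is determined by $\rho$ and the laws of the individual random variables $\Gamma_u(x)$, for $u\in V$ and $x\in\mathbb R^V$.

*Proof.* Condition on $\Gamma$. By the contraction principle, $\Lambda(x)=x-\Gamma(x)$ is a bi-Lipschitz bijection of $\mathbb R^V$. By the change of variables formula, $z=\Lambda^{-1}(\zeta)$ has density
$$\prod_u\rho(\Lambda_u(x))\cdot|\det D\Lambda(x)|.$$
Wherever the derivative exists, $I-tD\Gamma(x)$ is invertible for all $t\in[0,1]$. Hence $\det D\Lambda(x)>0$, and the absolute value can be dropped.

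Let $\hat\rho$ be the distribution function of $\rho$. The conditional density is then the determinant of the matrix whose row $u$ is
$$\nabla_x\,\hat\rho\big(x_u-\Gamma_u(x)\big).$$
For almost every $x$, these rows exist almost surely, by the theorems of Rademacher and Fubini. They are bounded and independent. The expected determinant is therefore the determinant of the expected rows.

By dominated convergence, expected row $u$ is the gradient of $x\mapsto\mathbb E\,\hat\rho(x_u-\Gamma_u(x))$. This function involves only the law of $\Gamma_u(x)$ for each single $x$. ∎

*Proof of Theorem 7.* A seed behaves like a peer with the rule $Y_u$, so we may take $S=\emptyset$ and omit it from the notation. We will read $\operatorname{Sel}(U)$ off the fixed point of a random contraction.

*Step 1: bounded range.* For $M>0$, let $[y]_M$ be $y$ with all coordinates that are at most $-M$ lowered to $-\infty$. Put
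$$U^M_u=\{y:[y]_M\in U_u\}.$$
This set is upward closed. It is open because a coordinate above $-M$ stays above $-M$ under small perturbations. It is contained in $U_u$ and has profile $G_u([y]_M)$.

Any fixed witness for $U$ is a witness for $U^M$ once $M$ is large. Thus $\operatorname{Sel}(U^M)=\operatorname{Sel}(U)$ for all large $M$, in every realization. It suffices to prove the theorem for each $U^M$. We therefore fix $M$ and assume that membership of $y$ in a rule depends only on $[y]_M$.

*Step 2: the contraction.* For $z\in\mathbb R^V$, let
$$B_u(z)=\sup\{t\in\mathbb R:z-t\in U_u\}\in[-\infty,\infty].$$
Then $z-t\in U_u$ exactly when $t<B_u(z)$. Consequently,
$$\Pr[B_u(z)\le t]=G_u(z-t).\tag{2}$$
The function $B_u$ is nondecreasing and satisfies $B_u(z+t)=B_u(z)+t$. So for an integer $k\ge2$, the function
$$\Gamma_u(z)=(1-k^{-2})\min\{k,\max\{0,B_u(z)\}\}$$
is nondecreasing and $(1-k^{-2})$-Lipschitz.

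Let $\zeta_u=\zeta^0_u/k$, where the $\zeta^0_u$ are new independent variables in $[-1,0)$ with a fixed continuous density. Let $z$ solve $z=\Gamma(z)+\zeta$. By (2) and Lemma 9, the profiles determine the law of $z$ for each $k$. It remains to show that, in every realization and for all large $k$,
$$\operatorname{Sel}(U)=\{u:z_u>nM\}.\tag{3}$$

*Step 3: large coordinates are selected.* Suppose that $z_u>nM$. One of the $n$ intervals $(jM,(j+1)M]$, for $0\le j<n$, contains no coordinate of $z$. Let $A$ be the set of peers whose coordinates lie above this interval, so that $u\in A$.

For $v\in A$ we have $0<z_v<\Gamma_v(z)$, and hence $z_v<B_v(z)$. This means that $z-z_v\in U_v$. Moreover, $z_w-z_v<-M$ for all $w\notin A$. Lowering the coordinates outside $A$ to $-\infty$ therefore gives a witness with support $A$.

*Step 4: selected coordinates are large.* Suppose that $Z=\operatorname{Sel}(U)$ is nonempty. Take a witness $x$ with support $Z$ and maximum coordinate $0$. By openness, there is a $\delta>0$ with $x-(x_u+\delta)\in U_u$ for all $u\in Z$.

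Put $z'_u=x_u+k-\delta$ on $Z$, and $z'_u=-1$ elsewhere. For $u\in Z$ and large $k$, we have $B_u(z')>z'_u+\delta$ and $z'_u+\delta\in[0,k]$. Thus
$$\Gamma_u(z')+\zeta_u\ \ge\ z'_u+\delta-2/k\ \ge\ z'_u.$$
For $u\notin Z$, we have $\Gamma_u(z')+\zeta_u\ge-1=z'_u$. Iterating the monotone contraction from $z'$ shows that $z\ge z'$. For large $k$, this gives $z_u>nM$ on $Z$, which proves (3). ∎

Every continuous nonincreasing function $G_u:Y_u\to[0,1]$ is the profile of the *standard rule* $\{y:G_u(y)<\tau_u\}$, where $\tau_u$ is uniform on $(0,1)$. For such profiles, Theorem 7 has two immediate consequences.

* **Mixing.** If $G_u=pG_u'+(1-p)G_u''$, we may replace $G_u$ by $G'_u$ with probability $p$, and by $G''_u$ otherwise. This preserves the law of the selected set for every $S$.
* **Comparison.** Pointwise smaller profiles give a stochastically larger selected set. To see this, use standard rules with the same $\tau_u$.

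### 3.2 Coverage Property of the Selected Equilibrium

*Proof of Theorem 5.* Let $U_u=Y_u$ if $*\in R_u$. Otherwise, let
$$U_u=\{y:\ y_w+\xi^u_w>0\text{ for some }w\in R_u\}.$$
These rules are independent. Conditioning on $\xi^u$ gives
$$\Pr[y\in U_u]=F_u(y)=\Pr[\theta_u<F_u(y)].$$
By Theorem 7, $\phi(S)$ has the law of $\operatorname{Sel}(U,S)$. We show that the latter is the stated reachable set.

Let $u$ lie in the support of a witness $x$. Unless $u\in S$ or $*\in R_u$, there is an edge $w\to u$ with $x_w+\xi^u_w>x_u$. Then $w$ also lies in the support. Following such edges backwards, we reach $S$, reach $*$, or close a cycle. In the last case, summing the inequalities around the cycle shows that its length is positive.

Conversely, take a cycle with $m$ edges and length $\ell>0$. We can assign positions to its peers so that $x_u=x_w+\xi^u_w-\ell/m$ on each of its edges $w\to u$. With all other positions set to $-\infty$, this is a witness.

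The set $\operatorname{Sel}(U,S)$ also contains $S$ and all out-neighbors of $*$. It is closed under following edges, by Lemma 8(b) applied to a vector supported on one peer. ∎

We record one fact for later use. Suppose that the lags are Bayesian and that the coordinates of $\eta$ are independent. Let $\eta^u$ be the copy of $\eta$ drawn by $u$. Write $w'$ for the successor of $w$ on a given cycle. The length of the cycle is
$$\sum_w\big(\eta^{w'}_w-\eta^w_w\big).$$
Its terms are independent and symmetric, and they have densities. Hence
$$\Pr[\text{a given cycle has positive length}]=\tfrac12.\tag{4}$$

### 3.3 Diminishing Returns of Expected Social Welfare

A locally submodular game need not be a coverage game. We show that it still behaves like one with respect to any single additional seed.

**Lemma 10.** Fix a locally submodular game, any lags, and a peer $a$. There are jointly distributed random rules $U$ and a random set $A$ such that, for every $S$:

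1. $\operatorname{Sel}(U,S)$ has the law of $\phi(S)$;
2. $\operatorname{Sel}(U,S\cup\{a\})=\operatorname{Sel}(U,S)\cup A$.

*Proof.* Call a continuous profile $G$ *splittable* if $G(y)-G(y^w)$ is nonincreasing in $y$ for every $w$.

The profiles $G_u=1-H_u\circ F_u$ of the game are splittable. Indeed, $F_u(y^w)-F_u(y)$ is the expected marginal benefit of adding $w$ to the set $\{v:y_v+\xi^u_v>0\}$. It is nonnegative and nonincreasing in $y$, since $b_u$ is monotone and submodular. As $y$ grows, the interval $[F_u(y),F_u(y^w)]$ thus gets no longer, while its left end moves to the right. By concavity and monotonicity, the increase of $H_u$ over this interval cannot grow.

We now modify the profiles at random, starting with $A=\{a\}$. Let $o$ denote the point with all coordinates $-\infty$. While there is an unexamined pair $(w,u)$ with $w\in A$ and $u\notin A$, examine it as follows. Put $p=G_u(o^w)$.

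* With probability $p$, replace $G_u(y)$ by $G_u(y^w)/p$.
* With probability $1-p$, replace $G_u(y)$ by $\big(G_u(y)-G_u(y^w)\big)/(1-p)$. Add $u$ to $A$, and call $w$ its *parent*.

If $G_u$ is splittable, both numerators are continuous, nonnegative and nonincreasing. Their values at $o$ are at most $p$ and $1-p$, respectively. So each branch of positive probability gives a profile, and a branch of probability zero has numerator zero. The average of the new profiles is the old one.

The first branch keeps $G_u$ splittable and makes it independent of $y_w$. It also preserves independence of the coordinates examined earlier. After the second branch, $G_u$ is never modified again. The procedure is therefore well defined, and it stops after at most $n^2$ steps.

At the end, draw independent standard rules $U$ for the final profiles. Applying Mixing once per step proves the first claim. The final rules have two further properties:

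* If $u\in A\setminus\{a\}$ has parent $w$, then $G_u(o^w)=0$, so $o^w\in U_u$.
* If $u\notin A$, then $U_u$ ignores all coordinates in $A$.

By the first property, Lemma 8(b) and induction on the order of insertion, $A\subseteq\operatorname{Sel}(U,S\cup\{a\})$. By the second property, lowering the coordinates in $A$ to $-\infty$ turns any witness for $S\cup\{a\}$ into a witness for $S$. Together with monotonicity in the seed set, this proves the second claim. ∎

*Proof of Theorem 4.* Fix $a$, take $(U,A)$ from Lemma 10, and write $Z_S=\operatorname{Sel}(U,S)$. Then
$$\mathbb E\,W(\phi(S\cup\{a\}))-\mathbb E\,W(\phi(S))=\mathbb E\big[W(Z_S\cup A)-W(Z_S)\big].$$
In each realization, $Z_S$ grows with $S$, while $A$ does not depend on $S$. Since $W$ is monotone and submodular, the quantity in brackets is nonnegative and nonincreasing in $S$. ∎

We can now extend the main conclusions of [18] to the selected equilibrium.

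**Corollary 11.**

(a) In the demand model with any fixed lags, $\mathbb E\,W(\phi(\emptyset))$ is nondecreasing in the payments on the region where $\pi_u\ge C_u$ for all $u$. All its second partial derivatives there are nonpositive.

(b) Consider maximizing $\mathbb E|\phi(S)|$ over seed sets of a given size. There is a randomized $(1-1/e-\varepsilon)$-approximation using polynomially many arithmetic operations, samples and evaluations in each of two settings:

* coverage games, given samples of the sets $R_u$ and of the lags;
* locally submodular potential games with Bayesian lags, given samples of the thresholds and evaluations of $\Phi$.

*Proof.* (a) The profile of $u$ at payment $\pi_u$ is $C_u/\pi_u$ times its profile at payment $C_u$. The zero profile is that of a seed. By Mixing, we may pay each $u$ exactly $C_u$ and make it a seed independently with probability $q_u=1-C_u/\pi_u$.

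The rest is as in [18]. Expected welfare is multilinear in $q$. By Theorem 4, its first derivatives in $q$ are nonnegative and its mixed second derivatives are nonpositive. Each $q_u$ is increasing and concave in $\pi_u$, so the chain rule gives the claim.

(b) In the first setting, we sample $\phi(S)$ by Theorem 5, testing each strongly connected component for a positive cycle with the Bellman–Ford algorithm. In the second, $\Phi$ is supermodular, so we sample $\phi(S)$ by Proposition 3(c) and submodular minimization [7].

The sampled sizes lie in $[0,n]$, and the optimum is at least 1. Thus polynomially many samples suffice to run the greedy algorithm [14] with total loss at most $\varepsilon$ times the optimum, with high probability. ∎

### 3.4 Comparison with the Least and Greatest Equilibria

*Proof of Theorem 6.* Fix sets $T^-\subseteq T^+$ such that the event
$$E=\{\phi^-(S)=T^-,\ \phi^+(S)=T^+\}$$
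has positive probability. Put $N=T^+\setminus T^-$. The event $E$ holds exactly when the following three conditions hold.

1. The peers of $T^-\setminus S$ can be added to $S$ in some order, each having $\theta_u<b_u(\text{current set})$.
2. The peers outside $T^+$ can be removed from $V$ in some order, each having $\theta_u\ge b_u(\text{current set})$.
3. Every $u\in N$ satisfies $b_u(T^-)\le\theta_u<b_u(T^+)$.

Indeed, by monotonicity, the first two conditions imply the equilibrium conditions for both sets at all peers outside $N$. They also involve only thresholds outside $N$. So, given $E$, the thresholds in $N$ are independent, each conditioned on the interval in the third condition.

For $u\in N$ and $y\in[-\infty,\infty]^{N\setminus\{u\}}$, put
$$\tilde F_u(y)=\mathbb E\,b_u\big(T^-\cup\{w\in N\setminus\{u\}:y_w+\xi^u_w>0\}\big).$$
Consider the rules $\{\tilde F_u>\theta_u\}$ on the peer set $N$, with no seeds. Since $T^-\subseteq\phi(S)$, Lemma 8(b) shows that the set they select is contained in $\phi(S)$.

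Fix $u\in N$, and add the peers of $N\setminus\{u\}$ to $T^-$ in a fixed order. Let $\mu_{uw}$ be the increase in $b_u$ when $w$ is added, divided by $b_u(T^+)-b_u(T^-)$. These numbers are nonnegative and sum to 1. By submodularity,
$$\frac{b_u(T^-\cup T)-b_u(T^-)}{b_u(T^+)-b_u(T^-)}\ \ge\ \sum_{w\in T}\mu_{uw}\qquad(T\subseteq N\setminus\{u\}).\tag{5}$$
Concavity of $H_u$, followed by (5), gives
$$\Pr[\theta_u<\tilde F_u(y)\mid E]\ \ge\ \frac{\tilde F_u(y)-b_u(T^-)}{b_u(T^+)-b_u(T^-)}\ \ge\ \sum_w\mu_{uw}\Pr[y_w+\xi^u_w>0].$$

The right side is the probability that $u$ accepts $y$ in the coverage game on $N$ where $R_u=\{w\}$ with probability $\mu_{uw}$. In the random graph of that game, every peer has exactly one incoming edge, and so is reachable from a cycle. By Theorem 5 and (4), each peer is selected with probability $1/2$. Comparison now proves the first claim.

Next, add the peers of $N$ to $T^-$ in a fixed order, and let $m_w\ge0$ be the increase in $W$ when $w$ is added. As in (5),
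$$W(\phi(S))-W(T^-)\ \ge\sum_{w\in\phi(S)\cap N}m_w.$$
Given $E$, the right side has expectation at least $\frac12\big(W(T^+)-W(T^-)\big)$. Averaging over $T^-$ and $T^+$ proves the inequality.

Finally, suppose that $|R_u|\le1$ for all $u$. Apply Theorem 5 with negative, Bayesian and positive lags. The three outcomes can differ at a peer only if its backward path enters a cycle without meeting $S$. In that case, the peer is selected with probability $0$, $1/2$ and $1$, respectively. This gives equality for $W(T)=|T|$. ∎

## 4 Two Exact Solutions

Proposition 3(c) and Theorem 5 together describe the optima of random optimization problems. In this section, we take the coordinates of $\eta$ independent and uniform on $[0,1]$.

**Selection with shared costs.** Let $\mathcal E$ be a family of nonempty subsets of $V$, with costs $\beta_e>0$. Let the rewards $r_u$ be independent and uniform on $[0,\pi_u]$, where $\pi_u>0$ and $\pi_u\ge\sum_{e\ni u}\beta_e$. Let $T^*$ maximize
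$$\sum_{u\in T}r_u-\sum_{e:\ e\cap T\ne\emptyset}\beta_e\qquad\text{over }T\supseteq S.$$

**Theorem 12.** Let each $u$ independently choose a set $e(u)\ni u$, taking $e$ with probability $\beta_e/\pi_u$. With the remaining probability, $u$ chooses nothing and is called *free*. Draw an edge $w\to u$ for each $w\in e(u)\setminus\{u\}$.

Ignite each strongly connected component $K$ independently with probability
$$1-\frac1{\operatorname{per}(I+A_K)},$$
where $A_K$ is its adjacency matrix and $\operatorname{per}$ denotes the permanent. Then $T^*$ has the law of the set reachable from $S$, the free peers and the ignited components.

*Proof.* The objective defines a potential game. After dividing the utility of $u$ by $\pi_u$, it is a coverage game with $R_u=e(u)\setminus\{u\}$, or $R_u=\{*\}$ if $u$ is free. By Proposition 3(c) and Theorem 5, it remains to determine which components contain a positive cycle.

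Let $N$ be the set of peers that are not free, and call $(e(u),\eta^u)$ the *ticket* of $u\in N$. Condition on $N$ and on the unordered set of tickets, which are almost surely distinct. An *assignment* is a bijection giving each $u\in N$ a ticket whose set contains $u$. Every assignment has the same likelihood, because the product of the factors $\beta_e/\pi_u$ does not change. So the actual assignment is uniformly random.

All assignments give the same reachability relation. To see this, fix $X\subseteq V$. Tickets with $e\subseteq X$ can only be held by peers of $X\cap N$. No edge enters $X$ exactly when all these peers hold such tickets, that is, when there are $|X\cap N|$ such tickets. This condition does not involve the assignment, and the sets with no entering edge determine reachability.

A set with no entering edge holds the same tickets in every assignment. So does each component, being a difference of two such sets. The assignments within different components are therefore independent and uniform. The ticket of $u\in K$ can be held by $u$ or by any in-neighbor of $u$ in $K$. Hence $K$ has $\operatorname{per}(I+A_K)$ assignments.

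Define the *value* of an assignment as the sum, over peers $u$, of coordinate $u$ of the noise vector on the ticket that $u$ holds. Passing tickets backwards along a cycle changes the value by the length of that cycle. Any other assignment of $K$ arises from the actual one by doing this on disjoint cycles.

Thus $K$ has no positive cycle exactly when its actual assignment has maximum value. The maximizer is almost surely unique, so this has probability $1/\operatorname{per}(I+A_K)$, independently across components. The reachability relation and the permanents are functions of the data on which we conditioned, which completes the proof. ∎

For example, let $\mathcal E=\{V\}$, $S=\emptyset$ and $\beta_V=\pi_u=1$. The graph is complete, and its permanent is $n!$. The theorem then gives the familiar identity $\Pr[\sum_u r_u<1]=1/n!$.

**The random-field Ising model.** Let $J_{uv}=J_{vu}\ge0$ be couplings, and put $J_u=\sum_{v\neq u}J_{uv}$. Let the fields $h_u$ be independent and uniform on $[-\Delta_u,\Delta_u]$, where $\Delta_u>0$ and $\Delta_u\ge J_u$. The ground state maximizes
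$$\sum_{\{u,v\}}J_{uv}s_us_v+\sum_uh_us_u\qquad\text{over }s\in\{-1,1\}^V.$$

**Corollary 13.** Let each $u$ independently point to $v$ with probability $J_{uv}/\Delta_u$, and to nobody with the remaining probability. Give each connected component of the resulting graph an independent fair sign. This configuration has exactly the law of the ground state.

*Proof.* Let $T$ be the set of positive spins. The gain from changing $s_u$ from $-1$ to $1$, divided by $4\Delta_u$, is $b_u(T)-\theta_u$, where
$$b_u(T)=\frac{\Delta_u-J_u}{2\Delta_u}+\sum_{v\in T\setminus\{u\}}\frac{J_{uv}}{\Delta_u},\qquad\theta_u=\frac{\Delta_u-h_u}{2\Delta_u}.$$
This is both a potential game and a coverage game. We have $R_u=\{v\}$ with probability $J_{uv}/\Delta_u$. Otherwise, $R_u$ is equally likely to be $\{*\}$ or $\emptyset$.

Each component contains either exactly one peer that points to nobody, or exactly one cycle. By Theorem 5 and (4), in both cases the whole component is selected with probability $1/2$, and otherwise none of it is. Different components use independent randomness. Proposition 3(c) identifies the selected set with the ground state. ∎

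## 5 Conclusions

For the games studied here, coverage and diminishing returns do not depend on myopic behavior. They hold for pessimistic, optimistic and Bayesian peers alike. In coverage games, the peers' beliefs enter only through the lengths of cycles.

Several questions remain. We have not given an efficient sampler for locally submodular games that are neither coverage games nor potential games. Without a potential, noisy best-response dynamics need not agree with the global game, and our results do not address their long-run outcome. Finally, Salek et al. [18] ask about constant-sum rewards such as reputation, which destroy monotonicity. Lemma 9 does not use monotonicity, but the rest of our analysis does.

## Appendix: Proof of Proposition 3

Write $Z=\phi(S)$.

**(a)** Let $x$ be a witness with support $Z$. Every $u\in Z\setminus S$ has $\theta_u<F_u(x-x_u)\le b_u(Z)$. Conversely, if $\theta_u<b_u(Z)$, then $u\in Z$ by Lemma 8(b), applied with $A=Z$ and a vector supported on $u$. So $Z$ is an equilibrium.

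If all lags are negative, then $F_u(x-x_u)\le b_u(\{w:x_w>x_u\})$. Induction in decreasing order of position gives $Z\subseteq\phi^-(S)$. If all lags are positive, the vector equal to $0$ on $\phi^+(S)$ and $-\infty$ elsewhere is a witness.

**(b)** A solution $\kappa$ of (1) exists by Brouwer's theorem, since the $F_u$ are bounded and continuous.

Call $\kappa'$ a *subsolution* if it is $+\infty$ exactly on $S$ and satisfies (1) with "$\le$" at all its finite coordinates. Every subsolution satisfies $\kappa'\le\kappa$. Otherwise, choose $u\notin S$ maximizing $\kappa'_u-\kappa_u>0$. Then $\kappa'-\kappa'_u\le\kappa-\kappa_u$, and monotonicity of $F_u$ gives $\kappa'_u\le\kappa_u$, a contradiction. In particular, the solution is unique.

Adding $t$ to all thresholds shrinks the selected set as $t$ grows, so the set changes at no more than $n$ values of $t$. By Fubini's theorem, for almost every $\theta$ there is an $\varepsilon>0$ such that both $\theta+3\varepsilon$ and $\theta-3\varepsilon$ select $Z$.

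Take a witness $x$ for $\theta+3\varepsilon$ with support $Z$. For small $\sigma$, the vector equal to $2\varepsilon+\sigma x_u$ off $S$ and $+\infty$ on $S$ is a subsolution. Hence $\kappa_u\ge\varepsilon$ on $Z$ for small $\sigma$.

Now suppose that some $u\notin Z$ has $\kappa_u>-\varepsilon$. Divide $(-2\varepsilon,-\varepsilon]$ into $n$ equal intervals. One of them contains no coordinate of $\kappa$. Let $A\supseteq S\cup\{u\}$ be the set of peers above it. Define $x$ to be $\kappa/\sigma$ on $A\setminus S$, a sufficiently large constant on $S$, and $-\infty$ off $A$.

For $v\in A\setminus S$, the coordinates of $(\kappa-\kappa_v)/\sigma$ outside $A$ are at most $-\varepsilon/(n\sigma)$. The function $F_v$ is uniformly continuous on the compact space $Y_v$. So for all small $\sigma$,
$$F_v(x-x_v)\ >\ F_v\big((\kappa-\kappa_v)/\sigma\big)-\varepsilon\ =\ \theta_v+\kappa_v-\varepsilon\ >\ \theta_v-3\varepsilon.$$
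Thus $x$ is a witness for $\theta-3\varepsilon$ whose support contains $u$. This contradicts $u\notin Z$.

**(c)** Write $\theta(X)=\sum_{u\in X}\theta_u$. Since $\theta$ has a density, the maximizer $T^*$ is almost surely unique.

Take disjoint sets $X,X'$ and finite positions $x$ on $X$. For $u\in X$, let $P_u=\{w\in X:x_w+\eta_w>x_u+\eta_u\}$. Ties have probability zero. Adding the peers of $X$ to $X'$ in decreasing order of $x_u+\eta_u$ gives
$$\sum_{u\in X}\mathbb E\,b_u(X'\cup P_u)=\Phi(X'\cup X)-\Phi(X').\tag{6}$$

First take $X=Z\setminus T^*$ and $X'=T^*$, and let $x$ be a witness with support $Z$. Each $u\in X$ satisfies
$$\theta_u<F_u(x-x_u)\le\mathbb E\,b_u(T^*\cup P_u).$$
If $X\ne\emptyset$, then (6) gives $\theta(X)<\Phi(T^*\cup X)-\Phi(T^*)$, contradicting optimality. So $Z\subseteq T^*$.

Next take $X=T^*\setminus Z$, $X'=Z$ and $x=\kappa/\sigma$. By (b), every peer of $Z$ is at least $2\varepsilon/\sigma$ ahead of every peer of $X$. For $u\in X$, equation (1) therefore gives, as $\sigma\to0$,
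$$\theta_u\ \ge\ \varepsilon+F_u(x-x_u)\ \ge\ \varepsilon+\mathbb E\,b_u(Z\cup P_u)-o(1).$$
If $X\ne\emptyset$, then (6) gives $\theta(X)>\Phi(T^*)-\Phi(Z)$, again contradicting optimality. Hence $Z=T^*$. ∎
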